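# Metric Subregularity of Cyclically Monotone Operators of Finite Order

Claude

*Autonomous unpublished manuscript*

**Abstract.** The subdifferential of a proper lower semicontinuous convex function on a Hilbert space is strongly metrically subregular for a dense set of right-hand sides in the interior of its range. We determine, up to a logarithmic factor, how much of this survives when cyclic monotonicity is required only for cycles of length $n$. For $n>500$, every maximal monotone, $n$-cyclically monotone operator is strongly subregular with Hölder exponent $1-500/n$ on such a dense set. For every $n\ge2$, every infinite dimensional Hilbert space carries an $n$-cyclically monotone, Lipschitz continuous bijection that is nowhere subregular with exponent $1-1/(1000\,n\log n)$. Thus no finite order of cyclic monotonicity guarantees even one point of metric subregularity.

*Keywords:* Cyclic monotonicity, metric subregularity, growth condition, variational principle, proximal point algorithm

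*Mathematics Subject Classification:* 47H05, 49J53, 49J52

## 1. Introduction

Let $H$ be a real Hilbert space and let $T:H\rightrightarrows H$ be maximal monotone. We are interested in error bounds for the inclusion $T(x)\ni\bar v$, that is, estimates of the distance from $x$ to the solution in terms of the residual $d(\bar v,T(x))$. Such a bound can fail for a particular $\bar v$. The question is which bound can always be obtained after an arbitrarily small change of $\bar v$.

For subdifferentials the answer is known. Aragón Artacho and Geoffroy [1] proved that strong metric subregularity of $\partial f$ is equivalent to quadratic growth of the tilted function; see [9, 10] for later developments. Fabian [11] proved that a continuous convex function on $H$ is Lipschitz smooth on a dense set. Applied to the conjugate of $f$, his theorem gives quadratic growth for a dense set of tilts. Together these results yield the following statement.

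**Theorem 1.1 ([1, 11]).** *Let $f$ be a proper lower semicontinuous convex function on $H$. For every $\bar v$ in a dense subset of $\operatorname{int}\operatorname{rge}\partial f$, the set $(\partial f)^{-1}(\bar v)$ is a singleton $\{\bar x\}$ and $\partial f$ is strongly metrically subregular at $\bar x$ for $\bar v$.*

In separable $H$, Wang [20] has recently proved that continuous convex functions are even twice Gâteaux differentiable on a dense set, which settles a problem of Borwein and Noll [5]. These arguments minimize or maximize a potential.

For general maximal monotone operators no potential is available. Kenderov's theorem ([12], [16, Chapter 2]) gives generic single-valuedness and continuity of $T^{-1}$ on the interior of its domain, with no rate. In finite dimensions, Mignot's theorem [14] extends Theorem 1.1 to all maximal monotone operators, by a measure-theoretic argument.

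The two classes are joined by the $n$-cyclically monotone operators, studied by Asplund [2], by Brézis and Browder [7] for $n=3$, and by Bartz, Bauschke, Borwein, Reich and Wang [3]. The case $n=2$ is monotonicity. By Rockafellar's theorem [17], a maximal monotone operator has the property for all $n$ exactly when it is a subdifferential. We know of no earlier work on how error bounds depend on $n$.

Let $H$ be infinite dimensional. Let $q_n$ be the supremum of the $q\in(0,1]$ for which Theorem 1.1 holds with Hölder exponent $q$ for all maximal monotone, $n$-cyclically monotone operators, with $q_n=0$ if there is no such $q$. Our main results, Theorems 3.3 and 3.6, give

$$1-\frac{500}{n}\ \le\ q_n\ \le\ 1-\frac{1}{1000\,n\log n}\qquad(n\ge2). \tag{1}$$

Hence $1-q_n=n^{-1+o(1)}$. Theorem 1.1 fails at every finite order, even for operators that are bijective and uniformly close to the identity, but its exponent is recovered in the limit. The lower bound has content only for $n>500$. We have not optimized the constants, and we do not know whether the logarithm can be removed.

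Section 2 collects the definitions and tools. In Section 3 we prove both bounds and apply them to regular values of smooth operators, to the proximal point algorithm and to nearly symmetric variational inequalities.

## 2. Background material

The closed unit ball is $\mathbb B$, and $\mathbb B_r(a)=a+r\mathbb B$. The normal cone mapping of a closed convex set $K$ is $N_K$. An *$n$-cycle* is a family $a=(a_i)$ of vectors indexed by $i\in\mathbb Z/n\mathbb Z$, with repetitions allowed. Mappings act on cycles term by term. For two $n$-cycles put

$$[a,b]=\sum_i\langle a_i,b_i-b_{i+1}\rangle,\qquad \mathcal D(a,b)=\frac12\sum_i\langle a_{i+1}-a_i,\,b_{i+1}-b_i\rangle,$$

and $\mathcal D(a)=\mathcal D(a,a)=[a,a]$. The number $[a,b]$ is unchanged when $a_0$ is subtracted from every $a_i$. Also $\|a_i-a_0\|\le\frac12\sum_j\|a_{j+1}-a_j\|$. The Cauchy–Schwarz inequality therefore gives

$$|[a,b]|\le n\sqrt{\mathcal D(a)\,\mathcal D(b)}. \tag{2}$$

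**Definition 2.1.** A mapping $T:H\rightrightarrows H$ is *$n$-cyclically monotone* if $[v,x]\ge0$ for all $n$-cycles $x,v$ with $v_i\in T(x_i)$.

This property passes to inverses, to sums and to smaller values of $n$. If $n\ge3$, then applying it to $T^{-1}$ gives

$$\langle x_1-x_0,v_2-v_1\rangle\le\langle x_2-x_0,v_2-v_0\rangle\quad\text{for all }(x_j,v_j)\in\operatorname{gph}T,\ j=0,1,2. \tag{3}$$

**Definition 2.2.** Let $0<q\le1$ and $\bar v\in T(\bar x)$. The mapping $T$ is *$q$-subregular* at $\bar x$ for $\bar v$ if there is $\kappa>0$ such that

$$d(x,T^{-1}(\bar v))\le\kappa\, d(\bar v,T(x))^q\quad\text{for all $x$ near }\bar x.$$

It is *strongly $q$-subregular* if, in addition, $\bar x$ is isolated in $T^{-1}(\bar v)$.

For $q=1$ these are the usual metric subregularity and strong metric subregularity. For $q<1$ see [13].

We use the following standard facts [4].

- A maximal monotone operator has convex values and is locally bounded in the interior of its domain. It is surjective if its domain is bounded.
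- The sum of two maximal monotone operators is maximal monotone if the domain of one meets the interior of the domain of the other.
- A continuous monotone mapping defined on all of $H$ is maximal monotone. If it is strongly monotone, then it is bijective with Lipschitz continuous inverse.

Our examples are built from the Gaussian embedding, which goes back to Schoenberg [18]. It is a bounded mapping whose derivative is everywhere an isometry. Here and below, an isometry is linear and need not be onto.

**Lemma 2.3.** *For each $r>0$ there is a smooth mapping $\psi_r:\ell_2\to\ell_2$ with $\|\psi_r(a)\|=r$ for all $a$, which has Lipschitz constant $1$ and whose derivatives $V_r(a)$ are isometries satisfying*

$$\|I-V_r(a)^*V_r(b)\|\le\frac{2\|b-a\|^2}{r^2},\qquad \big\|V_r(a)^*\big(\psi_r(b)-\psi_r(a)\big)-(b-a)\big\|\le\frac{\|b-a\|^2}{r}. \tag{4}$$

**Proof.** Identify the separable Hilbert space $\bigoplus_{j\ge0}\ell_2^{\otimes j}$ with $\ell_2$. Put $\psi(a)=e^{-\|a\|^2/2}(a^{\otimes j}/\sqrt{j!})_{j\ge0}$ and $\psi_r(a)=r\psi(a/r)$. With $h=b-a$ and $\gamma=e^{-\|h\|^2/2r^2}$, we have $\langle\psi_r(a),\psi_r(b)\rangle=r^2\gamma$. Differentiating in $a$, and then in $b$, gives

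$$V_r(a)^*\psi_r(b)=\gamma h,\qquad V_r(a)^*V_r(b)=\gamma\,(I-r^{-2}h\otimes h).$$

All the assertions follow, since $1-\gamma\le\min\{\|h\|^2/2r^2,\ \|h\|/r\}$. □

We also need two identities. If $A,A',B,B'$ are isometries and $y,y'$ are vectors, then

$$I-(AB)^*A'B'=(I-B^*B')+B^*(I-A^*A')B', \tag{5}$$

$$\|A'y'-Ay\|^2-\|y'-y\|^2=2\langle y,(I-A^*A')y'\rangle. \tag{6}$$

## 3. Subregularity and the order of cyclic monotonicity

We begin with a growth condition that plays the role of quadratic growth in [1].

**Lemma 3.1.** *Let $T$ be $3$-cyclically monotone, let $\bar v\in T(\bar x)$ and let $0<q\le1$. Suppose that $\mathbb B_\delta(\bar v)\subset\operatorname{rge}T$ for some $\delta>0$, and that for some $\kappa>0$*

$$\|x-\bar x\|\le\kappa\|v-\bar v\|^q\quad\text{whenever }v\in T(x)\cap\mathbb B_\delta(\bar v). \tag{7}$$

*Then there is $c>0$ such that*

$$\langle v-\bar v,x-\bar x\rangle\ge c\,\|x-\bar x\|^{1+1/q}\quad\text{whenever }x\in\mathbb B_1(\bar x),\ v\in T(x). \tag{8}$$

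*In particular, $T$ is strongly $q$-subregular at $\bar x$ for $\bar v$.*

**Proof.** Choose $\theta\in(0,\delta]$ with $\kappa\theta^q\le1/2$. Let $v\in T(x)$ with $d=\|x-\bar x\|\in(0,1]$. Put $t=\theta d^{1/q}$ and $v'=\bar v+t(x-\bar x)/d$, and pick $x'\in T^{-1}(v')$. By (3) and (7),

$$td-\langle x-\bar x,v-\bar v\rangle=\langle x-\bar x,v'-v\rangle\le\langle x'-\bar x,v'-\bar v\rangle\le\kappa t^{1+q}\le td/2.$$

This is (8) with $c=\theta/2$. The last assertion follows from the Cauchy–Schwarz inequality. □

The next lemma is one step of a variational principle in the manner of Borwein and Preiss [6]. In place of a potential we use a Riemann sum that depends on a base point, as in the finite order antiderivatives of [3]. Changing the base point creates an error, which is small enough to be absorbed at the next step.

Let $m\ge48$ be even and let $s:H\to H$ be $3m$-cyclically monotone. Define

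$$L(a,b)=\frac1m\sum_{j=0}^{m-1}\Big\langle s\big(a+\tfrac jm(b-a)\big),\,b-a\Big\rangle,\qquad E(a,b)=\langle s(b)-s(a),b-a\rangle.$$

Dividing each side of a triangle into $m$ equal parts gives $L(a,b)+L(b,c)+L(c,a)\le0$. Moreover $L(a,c)+L(c,a)=-E(a,c)/m$. Hence

$$L(b,c)\le L(a,c)-L(a,b)+E(a,c)/m. \tag{9}$$

Given $\lambda,\varepsilon>0$, call $a$ a *$(\lambda,\varepsilon)$-point* if there is $p\in H$ such that

$$L(a,c)\le\langle p,c-a\rangle+\lambda\|c-a\|^2+\varepsilon\quad\text{for all }c\in H. \tag{10}$$

**Lemma 3.2.** *Let $a$ be a $(\lambda,\varepsilon)$-point. Then*

*(i) $E(a,c)\le8\lambda\|c-a\|^2+2\varepsilon$ for all $c\in H$;*

*(ii) there is a $\big((1+80/m)\lambda,\ \varepsilon/3\big)$-point $b$ with $\|b-a\|^2\le m\varepsilon/(64\lambda)$.*

**Proof.** (i) Put $h=2(c-a)$. By monotonicity, the numbers $\langle s(a+jh/m)-s(a),h\rangle$ are nonnegative, and they are at least $2E(a,c)$ for $j\ge m/2$. Thus $L(a,a+h)-\langle s(a),h\rangle\ge E(a,c)$. Likewise $L(a,a-h)+\langle s(a),h\rangle\ge0$. Add these inequalities and use (10).

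(ii) Put $\mu=(1+64/m)\lambda$ and

$$g(c)=L(a,c)-\langle p,c-a\rangle-\mu\|c-a\|^2.$$

Then $g(a)=0$ and $g(c)\le\varepsilon-(64\lambda/m)\|c-a\|^2$. Choose $b$ with $g(b)\ge\max\{0,\sup g-\varepsilon/24\}$. The bound on $\|b-a\|$ follows. For every $c$, the inequality $g(c)\le g(b)+\varepsilon/24$ reads

$$L(a,c)-L(a,b)\le\langle p+2\mu(b-a),c-b\rangle+\mu\|c-b\|^2+\varepsilon/24.$$

By (i) and $m\ge48$,

$$\frac{E(a,c)}m\le\frac{16\lambda}m\big(\|c-b\|^2+\|b-a\|^2\big)+\frac{2\varepsilon}m\le\frac{16\lambda}m\|c-b\|^2+\frac\varepsilon4+\frac\varepsilon{24}.$$

Substituting both estimates in (9) completes the proof. □

We can now prove the lower bound in (1).

**Theorem 3.3.** *Let $H$ be any real Hilbert space, let $n>500$ and put $q=1-500/n$. Let $T:H\rightrightarrows H$ be maximal monotone and $n$-cyclically monotone. Then, for every $\bar v$ in a dense subset of $\operatorname{int}\operatorname{rge}T$, the set $T^{-1}(\bar v)$ is a singleton $\{\bar x\}$, the growth condition (8) holds, and $T$ is strongly $q$-subregular at $\bar x$ for $\bar v$.*

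**Proof.** Let $a_0\in\operatorname{int}\operatorname{rge}T$. For every sufficiently small $r>0$ we have $\mathbb B_r(a_0)\subset\operatorname{rge}T$, and there is $M$ with $T^{-1}(\mathbb B_r(a_0))\subset\operatorname{int}M\mathbb B$. We shall find $\bar v$ in $\mathbb B_r(a_0)$.

The operator $\widetilde T=T+N_{M\mathbb B}$ is maximal monotone, $n$-cyclically monotone and surjective. Let $s:H\to M\mathbb B$ be a selection of $\widetilde T^{-1}$. Let $m$ be the largest even integer with $3m\le n$, so that $m\ge0.33\,n$. Define $\alpha$ by $3^\alpha=1+80/m$. Then $\alpha\le73/m\le222/n<1$, and

$$q':=\frac{1-\alpha}{1+\alpha}\ge1-2\alpha>q.$$

Since $L(a_0,c)\le M\|c-a_0\|$, the point $a_0$ is a $(\lambda_0,\varepsilon_0)$-point for every $\lambda_0>0$, with $\varepsilon_0=M^2/(4\lambda_0)$. Put

$$\lambda_k=3^{\alpha k}\lambda_0,\qquad\varepsilon_k=3^{-k}\varepsilon_0,\qquad\delta_k=\sqrt{m\varepsilon_k/\lambda_k}=3^{-(1+\alpha)k/2}\delta_0,$$

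and take $\lambda_0$ so large that $2\delta_0\le r$. Lemma 3.2(ii) produces $(\lambda_k,\varepsilon_k)$-points $a_k$ with $\|a_{k+1}-a_k\|\le\delta_k/8$. They converge to a point $\bar v$ with $\|a_k-\bar v\|\le\delta_k$ for all $k$. In particular $\mathbb B_{\delta_0}(\bar v)\subset\mathbb B_r(a_0)$.

Let $v\in\mathbb B_{\delta_k}(\bar v)$ and $x\in T^{-1}(v)$, so that $v\in\widetilde T(x)$. For a unit vector $e$ put $c=v+\delta_ke$. Apply (3) to the points $(s(a_k),a_k)$, $(x,v)$ and $(s(c),c)$ of $\operatorname{gph}\widetilde T$. By Lemma 3.2(i),

$$\delta_k\langle x-s(a_k),e\rangle\le E(a_k,c)\le72\lambda_k\delta_k^2+2\varepsilon_k\le73\lambda_k\delta_k^2.$$

Therefore

$$\operatorname{diam}T^{-1}\big(\mathbb B_{\delta_k}(\bar v)\big)\le146\,\lambda_k\delta_k=146\,\lambda_0\delta_0\,(\delta_k/\delta_0)^{q'}.$$

It follows that $T^{-1}(\bar v)$ is a singleton $\{\bar x\}$. Since $\delta_{k+1}\ge\delta_k/3$, it also follows that (7) holds with $\delta=\delta_0$ and exponent $q'$, and hence with exponent $q$. Lemma 3.1 concludes the proof. □

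We turn to the upper bound. Fix $n\ge2$. From now on put

$$\eta=\frac1{8n},\qquad\sigma=\frac\eta{24},\qquad r_k=\sigma^k,\qquad\lambda_k=\Big(1+\frac\eta8\Big)^k.$$

We shall construct $n$-cyclically monotone mappings $S_k$ that have slope of order at least $\lambda_k$, in some direction, at *every* point. The mapping $S_{k+1}$ consists of two copies of $S_k$, with a small and rapidly oscillating signal sent from the first to the second. The use of isometric oscillations on separated scales is borrowed from Nash [15].

Let $X_0=\ell_2$ and $X_{k+1}=X_k\times X_k$, and write $x=(x^-,x^+)$ for points of $X_{k+1}$. We define mappings $\Phi_k:X_k\to\ell_2$ and $S_k:X_k\to X_k$. For $x\in X_k$ we also define linear operators $W_k(x):\ell_2\to\ell_2$ and $R_k(x),P_k(x):\ell_2\to X_k$. Start with

$$\Phi_0(x)=S_0(x)=x,\qquad W_0=R_0=I,\qquad P_0=0.$$

For $x\in X_{k+1}$ abbreviate

$$\xi(x)=\psi_{r_k}(\Phi_k(x^-)),\quad V(x)=V_{r_k}(\Phi_k(x^-)),\quad Y(x)=W_k(x^+)\xi(x),\quad U(x)=W_k(x^+)V(x),$$

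and set

$$\begin{aligned}
\Phi_{k+1}(x)&=2^{-1/2}\big(Y(x)+\Phi_k(x^+)\big),\\
W_{k+1}(x)&=U(x)W_k(x^-),\\
R_{k+1}(x)y&=2^{-1/2}\big(R_k(x^-)y,\ R_k(x^+)V(x)W_k(x^-)y\big),\\
S_{k+1}(x)&=\big(S_k(x^-),\ S_k(x^+)+P_k(x^+)\xi(x)+\eta\lambda_kR_k(x^+)\xi(x)\big),\\
P_{k+1}(x)y&=2^{-1/2}\big(P_k(x^-)y+\eta\lambda_kR_k(x^-)y,\ -\eta\lambda_kR_k(x^+)V(x)W_k(x^-)y\big).
\end{aligned}$$

The range of $R_k(x)$ will consist of steep directions. The role of $P_k$ is to cancel the antisymmetric effect of the earlier signals on these directions, much as the condition $T1=0$ does for singular integrals [8].

All these mappings are continuous, and $W_k(x)$ and $R_k(x)$ are isometries. Also $\|P_{k+1}\|\le\sup\|P_k\|+\eta\lambda_k$, so $\|P_k(x)\|\le k\eta\lambda_k$. The signal added in the definition of $S_{k+1}$ thus has norm at most $(k+1)\eta\lambda_kr_k\le1$. By induction,

$$\|S_k(x)-x\|\le2^k-1\quad\text{for all }x\in X_k. \tag{23}$$

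To keep track of the nonlinear errors, define symmetric functions on $X_k\times X_k$ by

$$d_k(x,x')=\|\Phi_k(x')-\Phi_k(x)\|,\qquad e_0=0,\qquad e_{k+1}=2\sigma g,$$

where, for $x,x'\in X_{k+1}$,

$$g=e^-+e^++(d^-)^2,\qquad e^\pm=e_k(x^\pm,x'^\pm),\qquad d^\pm=d_k(x^\pm,x'^\pm).$$

**Lemma 3.4.** *For $x,x'\in X_k$,*

$$\|I-W_k(x)^*W_k(x')\|\le e_k/r_k^2, \tag{11}$$

$$\big\|R_k(x)^*(x'-x)-W_k(x)^*\big(\Phi_k(x')-\Phi_k(x)\big)\big\|\le e_k/r_k, \tag{12}$$

$$d_k^2+e_k\le4^k\|x'-x\|^2. \tag{13}$$

*For $x,x'\in X_{k+1}$,*

$$\|I-U(x)^*U(x')\|\le\big(e^++2(d^-)^2\big)/r_k^2, \tag{14}$$

$$\big\|U(x)^*\big(Y(x')-Y(x)\big)-\big(\Phi_k(x'^-)-\Phi_k(x^-)\big)\big\|\le\big(e^++(d^-)^2\big)/r_k, \tag{15}$$

$$\|Y(x')-Y(x)\|^2\le(d^-)^2+2e^+. \tag{16}$$

**Proof.** The first three estimates are clear for $k=0$. Assume them for $k$, let $x,x'\in X_{k+1}$, and write $\Delta$ for increments from $x$ to $x'$.

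Estimate (14) follows from (4), (5) and (11). Estimate (16) follows from (6) and (11), because $\|\xi\|=r_k$ and $\|\Delta\xi\|\le d^-$. For (15), apply (4) and (11) to the identity

$$U(x)^*\Delta Y=V(x)^*\Delta\xi-V(x)^*\big(I-W_k(x^+)^*W_k(x'^+)\big)\xi(x').$$

We now pass to level $k+1$. By (5), (11) and (14), the left-hand side of (11) is at most $2g/r_k^2\le e_{k+1}/r_{k+1}^2$. Next,

$$\begin{aligned}
\sqrt2\,R_{k+1}(x)^*\Delta x&=R_k(x^-)^*\Delta x^-+W_k(x^-)^*V(x)^*R_k(x^+)^*\Delta x^+,\\
\sqrt2\,W_{k+1}(x)^*\Delta\Phi_{k+1}&=W_k(x^-)^*U(x)^*\Delta Y+W_k(x^-)^*V(x)^*W_k(x^+)^*\Delta\Phi_k(x^+).
\end{aligned}$$

By (12) and (15), these vectors differ by at most

$$\big(e^-+2e^++(d^-)^2\big)/r_k\le2g/r_k=e_{k+1}/r_{k+1}.$$

Finally, (16) gives $d_{k+1}^2\le(d^+)^2+(d^-)^2+2e^+$. Together with $e_{k+1}\le g$, this yields (13). □

For an $n$-cycle $x$ in $X_k$ put $\mathcal E_k(x)=\sum_ie_k(x_i,x_{i+1})$. The following inequality is the heart of the construction. The auxiliary cycle $y$ stands for a signal that will arrive at a later stage.

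**Proposition 3.5.** *Let $x$ be an $n$-cycle in $X_k$, and let $y$ be an $n$-cycle in $\ell_2$ with $\|y_i\|\le r_k$ for all $i$. Then*

$$[S_k(x)+P_k(x)y,\ x]\ \ge\ \lambda_k\Big(\mathcal D(\Phi_k(x))-\tfrac18\mathcal D\big(\Phi_k(x)-W_k(x)y\big)+2\mathcal E_k(x)\Big). \tag{17}$$

**Proof.** For $k=0$ the left-hand side is $\mathcal D(x)$, and (17) holds. Assume (17) for $k$. Let $x$ be an $n$-cycle in $X_{k+1}$ and let $\|y_i\|\le r_{k+1}$. Put $\tilde y=y/\sqrt2$ and introduce the cycles

$$\varphi=\Phi_k(x^-),\qquad a=Y(x),\qquad b=\Phi_k(x^+),\qquad w=W_k(x^-)\tilde y,\qquad t=U(x)w.$$

Then $\Phi_{k+1}(x)=(a+b)/\sqrt2$ and $W_{k+1}(x)y=\sqrt2\,t$. Write

$$\mathcal E^\pm=\mathcal E_k(x^\pm),\qquad G=\sum_ig(x_i,x_{i+1})=\mathcal E^-+\mathcal E^++2\mathcal D(\varphi),$$

so that $\mathcal E_{k+1}(x)=2\sigma G$.

Let $\lambda_k\Sigma$ denote the left-hand side of (17) at level $k+1$. By the definitions,

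$$\begin{aligned}
\lambda_k\Sigma={}&[S_k(x^-)+P_k(x^-)\tilde y,\ x^-]+[S_k(x^+)+P_k(x^+)\xi(x),\ x^+]\\
&+\eta\lambda_k\Big([R_k(x^-)\tilde y,\ x^-]+[R_k(x^+)(\xi(x)-V(x)w),\ x^+]\Big).
\end{aligned}$$

We apply the induction hypothesis to the first two brackets and (12) to the last two. Since $\|\tilde y_i\|\le r_k$, $\|\xi(x_i)\|=r_k$ and $\|\xi(x_i)-V(x_i)w_i\|\le2r_k$, we obtain

$$\begin{aligned}
\Sigma\ge{}&\mathcal D(\varphi)-\tfrac18\mathcal D(\varphi-w)+\mathcal D(b)-\tfrac18\mathcal D(b-a)\\
&+\eta\big([w,\varphi]+[a-t,b]\big)+\tfrac32(\mathcal E^-+\mathcal E^+).
\end{aligned} \tag{18}$$

Next we replace $(\varphi,w)$ by $(a,t)$. Since $\|w_i\|\le\sigma r_k$, estimate (15), used in both directions along each edge of the cycle, gives

$$\big|\langle t_j,a_{i+1}-a_i\rangle-\langle w_j,\varphi_{i+1}-\varphi_i\rangle\big|\le\sigma g(x_i,x_{i+1})\quad\text{for }j=i,\,i+1.$$

Consequently

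$$|[t,a]-[w,\varphi]|\le\sigma G,\qquad|\mathcal D(t,a)-\mathcal D(w,\varphi)|\le\sigma G.$$

By (6) and (14), $|\mathcal D(t)-\mathcal D(w)|\le2\sigma^2G\le\sigma G$. Expanding the squares, we get

$$\mathcal D(\varphi)-\mathcal D(\varphi-w)\ge\mathcal D(a)-\mathcal D(a-t)-3\sigma G. \tag{19}$$

The cancellation provided by $P_k$ is expressed by the identity

$$[t,a]+[a-t,b]=\mathcal D(a)+[a-t,b-a].$$

Together with (2) and $n\eta=1/8$, it gives

$$\eta\big([w,\varphi]+[a-t,b]\big)\ge\eta\,\mathcal D(a)-\tfrac18\sqrt{\mathcal D(a-t)\,\mathcal D(b-a)}-\eta\sigma G. \tag{20}$$

Put

$$F=\mathcal D(a-t)+\mathcal D(b-a)+\sqrt{\mathcal D(a-t)\,\mathcal D(b-a)}.$$

From (18)–(20) and $3/8+\eta\le1$,

$$\Sigma\ge\tfrac78\mathcal D(\varphi)+\big(\tfrac18+\eta\big)\mathcal D(a)+\mathcal D(b)-\tfrac18F+\tfrac32(\mathcal E^-+\mathcal E^+)-\sigma G.$$

Our choice of $\sigma$ gives $6\sigma G=\frac\eta4(\mathcal E^-+\mathcal E^+)+\frac\eta2\mathcal D(\varphi)$. By (16), $\mathcal D(\varphi)\ge\mathcal D(a)-\mathcal E^+$. Hence

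$$\Sigma-5\sigma G\ge\big(1+\tfrac\eta2\big)\mathcal D(a)+\mathcal D(b)-\tfrac18F. \tag{21}$$

Define $\mu,\zeta,\nu\ge0$ by

$$\mu^2=\mathcal D\Big(\frac{a+b}2\Big),\qquad\zeta^2=\mathcal D\Big(\frac{b-a}2\Big),\qquad\nu^2=\mathcal D\Big(\frac{a+b}2-t\Big).$$

Then $\mathcal D(a)+\mathcal D(b)=2\mu^2+2\zeta^2$ and $\mathcal D(a)\ge\mu^2/2-\zeta^2$. Moreover,

$$F\le(\nu+\zeta)^2+4\zeta^2+2\zeta(\nu+\zeta)\le2\nu^2+11\zeta^2.$$

The right-hand side of (21) is therefore at least

$$\big(2+\tfrac\eta4\big)\mu^2+\big(\tfrac58-\tfrac\eta2\big)\zeta^2-\tfrac14\nu^2\ \ge\ \big(1+\tfrac\eta8\big)\big(2\mu^2-\tfrac18\cdot2\nu^2\big).$$

Here $2\mu^2=\mathcal D(\Phi_{k+1}(x))$ and $2\nu^2=\mathcal D(\Phi_{k+1}(x)-W_{k+1}(x)y)$. Since $5\sigma G\ge(1+\eta/8)\cdot2\mathcal E_{k+1}(x)$, this proves (17) for $k+1$. □

**Theorem 3.6.** *Let $H$ be an infinite dimensional real Hilbert space, let $n\ge2$, and put*

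$$\beta=\frac{\log\big(1+\frac1{64n}\big)}{\log(3072\,n)}>\frac1{1000\,n\log n}.$$

*There is a Lipschitz continuous bijection $T:H\to H$ with continuous inverse such that:*

*(i) $T$ is maximal monotone and $n$-cyclically monotone, and $\|T(x)-x\|\le1/3$ for all $x$;*

*(ii) for every $\bar x\in H$ and every $q\in(1-\beta,1]$, $T$ is not $q$-subregular at $\bar x$ for $T(\bar x)$.*

**Proof.** The bound on $\beta$ follows from $\log(1+\frac1{64n})\ge\frac1{65n}$ and $\log(3072\,n)\le13\log n$.

Taking $y=0$ in (17) gives $[S_k(x),x]\ge\frac78\lambda_k\mathcal D(\Phi_k(x))$. In particular $S_k$ is $n$-cyclically monotone. For the cycle $(x,x',\dots,x')$ this inequality becomes

$$\langle S_k(x')-S_k(x),x'-x\rangle\ge\tfrac78\lambda_k\,d_k(x,x')^2.$$

Given any $x\in X_k$, let $x'=x+\tau_kR_k(x)e$, where $e$ is a unit vector and $\tau_k=\frac12 4^{-k}r_k$. By (12) and (13),

$$d_k(x,x')\ge\tau_k-4^k\tau_k^2/r_k=\tau_k/2.$$

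Hence $\|S_k(x')-S_k(x)\|\ge\lambda_k\tau_k/5$.

Write $H=H_0\oplus\bigoplus_{k\ge1}X_k$, where $H_0$ may be trivial. Define $S:H\to H$ to be the identity on the component in $H_0$, and

$$S(v)_k=\tfrac12\big(v_k+4^{-k}S_k(4^kv_k)\big)\qquad(k\ge1).$$

By (23), $S-I$ is a uniform limit of continuous mappings, and

$$\|S(v)-v\|\le\tfrac12\Big(\sum_{k\ge1}4^{-k}\Big)^{1/2}<\tfrac13.$$

The mapping $S$ is $n$-cyclically monotone and strongly monotone. It is therefore bijective, and $T=S^{-1}$ is Lipschitz continuous and satisfies (i).

Fix $\bar x\in H$ and put $\bar v=T(\bar x)$. Let $t_k=4^{-k}\tau_k=\frac12(3072\,n)^{-k}$, so that $\lambda_k=(2t_k)^{-\beta}$. The computation above, made at the point $4^k\bar v_k$, gives $h_k\in X_k$ of norm $t_k$ with $\langle S(\bar v+h_k)-S(\bar v),h_k\rangle\ge\lambda_kt_k^2/10$. Thus $z_k=S(\bar v+h_k)$ satisfies

$$\|T(z_k)-\bar v\|=t_k,\qquad\|z_k-\bar x\|\ge\frac{\lambda_kt_k}{10}\ge\frac{t_k^{1-\beta}}{20}. \tag{22}$$

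Since $z_k\to\bar x$ and $T^{-1}(\bar v)=\{\bar x\}$, this proves (ii). □

Replacing $T$ by $\varepsilon T(\cdot/\varepsilon)$ makes the example as close to the identity as we wish, uniformly on $H$.

**Remark 3.7.** For $n\ge3$ the continuous mapping $S$ is nowhere Gâteaux differentiable, even in the weak topology. So the dense differentiability theorem of [20] also has no counterpart at any finite order.

To see this, suppose that the difference quotients of $S$ at $v$ are bounded as $t\downarrow0$ in each direction. The closed sets

$$F_j=\{h:\ \|S(v+th)-S(v)\|\le jt\ \text{ for }0<t\le1/j\}$$

increase and cover $H$. By Baire's theorem, one of them contains a ball $\mathbb B_\rho(h_0)$ and the point $-h_0$. Let $u=S(v+w)-S(v)$. By (3), $\langle u,th-w\rangle\le jt^2\|h\|$ for $h\in F_j$ and $0<t\le1/j$. If $u\ne0$ and $w$ is small, add these inequalities for $h=h_0+\rho u/\|u\|$ and $h=-h_0$, with $t=3\|w\|/\rho$. The result is $\|u\|\le C\|w\|$ with $C$ independent of $w$, which contradicts (22).

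For smooth operators, an exponent close to $1$ improves itself to strong metric regularity. We obtain a theorem of Sard type which, unlike that of Smale [19], has no Fredholm assumption.

**Corollary 3.8.** *Let $n>500$ and let $T:H\to H$ be $n$-cyclically monotone and Fréchet differentiable. Suppose that its derivative is locally Hölder continuous with exponent $\gamma>500/(n-500)$. Then, for every $v$ in an open dense subset of $\operatorname{int}\operatorname{rge}T$, the equation $T(x)=v$ has a unique solution, and $T'(x)$ is coercive at that solution.*

**Proof.** Let $q$, $\bar v$ and $\bar x$ be as in Theorem 3.3. By (8), for $\|h\|=t$ small,

$$\langle T'(\bar x)h,h\rangle\ge ct^{1+1/q}-Ct^{2+\gamma}.$$

Since $\gamma>1/q-1$, the right-hand side is positive for some fixed small $t$. Hence $T'(\bar x)$ is coercive, and so invertible. By the inverse function theorem, every $v$ near $\bar v$ has an isolated preimage at which the derivative is coercive. This preimage is unique because $T^{-1}(v)$ is convex. □

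As an illustration, consider the proximal point algorithm

$$x_{j+1}=(I+T)^{-1}(x_j+\bar v)$$

for an inclusion $T(x)\ni\bar v$ with a unique solution $\bar x$. Its worst error after $j$ steps is

$$\Delta_j=\sup\{\|x_j-\bar x\|:\ x_0\in\mathbb B_1(\bar x)\}.$$

For subdifferentials, Theorem 1.1 makes $\Delta_j$ decay geometrically for a dense set of $\bar v$ in the interior of the range. At order $n$, the best decay that can be guaranteed is polynomial, of degree $n^{1+o(1)}$.

**Corollary 3.9.** *(i) Under the assumptions of Theorem 3.3, $\Delta_j=O(j^{1-n/500})$ for a dense set of $\bar v\in\operatorname{int}\operatorname{rge}T$.*

*(ii) For the operator of Theorem 3.6, $\Delta_j\ge\frac12(40j)^{-1000\,n\log n}$ for every $\bar v\in H$ and every $j\ge1$.*

**Proof.** (i) Put $\rho_j=\|x_j-\bar x\|\le1$. Since $\bar v+x_j-x_{j+1}\in T(x_{j+1})$, condition (8) gives

$$\rho_j\rho_{j+1}\ge\langle x_j-\bar x,x_{j+1}-\bar x\rangle\ge\rho_{j+1}^2+c\rho_{j+1}^{1+1/q}.$$

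Thus $\rho_{j+1}+c\rho_{j+1}^{1/q}\le\rho_j$. Let $\omega=q/(1-q)=n/500-1$, so that $\omega/q=\omega+1$. For sufficiently large $C\ge1$, the numbers $Cj^{-\omega}$ satisfy the reverse recursive inequality for all $j\ge1$. By induction, $\rho_j\le Cj^{-\omega}$.

(ii) Let $k$ be the least integer with $\lambda_k\ge20j$, so that $\lambda_k\le40j$. Start from the point $x_0=z_k$ of (22). By Theorem 3.6(i), $\|x_0-\bar x\|\le t_k+2/3\le1$. We have $x_0=(I+T)^{-1}(x_0+T(x_0))$, and the resolvent is nonexpansive, so every step of the algorithm has length at most $t_k$. Hence

$$\|x_j-\bar x\|\ge\frac{\lambda_kt_k}{10}-jt_k\ge t_k=\tfrac12\lambda_k^{-1/\beta}\ge\tfrac12(40j)^{-1/\beta}.\qquad\square$$

Finally, Theorem 3.3 applies to variational inequalities whose linear part is nearly symmetric. No coercivity is required, and the constraint set need not be polyhedral, smooth or compact.

**Corollary 3.10.** *Let $K\subset H$ be nonempty, closed, bounded and convex, and let $n>500$. Let $A$ be a bounded monotone linear operator with*

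$$|\langle Ax,y\rangle-\langle Ay,x\rangle|\le\frac2n\,\langle Ax,x\rangle^{1/2}\langle Ay,y\rangle^{1/2}\quad\text{for all }x,y\in H.$$

*Then, for a dense set of $\bar v\in H$, the inclusion $Ax+N_K(x)\ni\bar v$ has a unique solution $\bar x$, and there is $\kappa>0$ such that*

$$\|x-\bar x\|\le\kappa\,d\big(\bar v,\,Ax+N_K(x)\big)^{1-500/n}\quad\text{for all $x\in K$ near }\bar x.$$

**Proof.** Let $\mathcal D_A$ be defined like $\mathcal D$, using the seminorm $\langle Ax,x\rangle^{1/2}$. For every $n$-cycle $x$,

$$[Ax,x]=\mathcal D_A(x)+\tfrac12[(A-A^*)x,x].$$

The proof of (2), carried out with this seminorm, bounds the absolute value of the last term by $\frac12\cdot\frac2n\cdot n\,\mathcal D_A(x)$. So $A$ is $n$-cyclically monotone; the sharp form of this observation is due to Asplund [2]. The operator $A+N_K$ is then maximal monotone, $n$-cyclically monotone and surjective, and Theorem 3.3 applies. □
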